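# Covariance-Free Sparse Bayesian Learning Under the Null Space Property: A Cube-Root Law and a Memory Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-free expectation-maximization (CoFEM) performs sparse Bayesian learning with $K$ random probes and $U$ conjugate gradient steps per iteration. Lin, Song, Bilgic and Ba proved that, in the limit of many iterations, neither number has to grow with the dimension if the dictionary is a restricted isometry. They conjectured similar bounds under the null space property. For the $\ell_2$-robust null space property with unit-norm columns, we show that the conjecture holds for $K$ and fails for $U$. With $d$ active coefficients and a small fixed error, CoFEM needs $\Theta(d^{1/3})$ steps in the worst case, and a subsampled Fourier dictionary attains this.

We then consider all randomized solvers that make $K\le d$ products with the Gram matrix per step and must handle every right-hand side. For small error $\epsilon$, the optimal worst-case number of steps is $\Theta(\min\{d/K,\,(d\log^2(1/\epsilon)/K)^{1/3}\})$. If such a solver may also read an arbitrary precomputed preconditioner, then $\Theta(d^2)$ stored bits are necessary and sufficient for constant $U$ and $K$ at fixed small $\epsilon$. These results hold for fixed null space constants arbitrarily close to their ideal values.

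## I. Introduction

In sparse coding, one observes

$$y=\Phi z+\text{noise}$$

for a known dictionary $\Phi\in\mathbb R^{N\times D}$ and wants to recover a vector $z$ with few non-zero entries. *Sparse Bayesian learning* (SBL) [2] returns a posterior distribution for $z$. Its standard expectation-maximization (EM) algorithm forms a covariance matrix at every iteration, which is impractical for large $D$.

Lin, Song, Bilgic and Ba [1] avoid this matrix. Their method, CoFEM, estimates the posterior variances from $K$ random probes and treats each probe with $U$ steps of conjugate gradient (CG). Under the restricted isometry property (RIP), their Corollaries 3 and 4 bound the two resulting errors independently of the dimension, in the limit of many EM iterations. A footnote in their Section IV-C conjectures similar bounds under other conditions from compressed sensing, among them the *null space property* (NSP).

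The NSP is the natural test of how far this theory extends. It is the condition behind $\ell_1$ recovery guarantees [4], and it survives the addition of measurements, while RIP may not. We ask whether dimension-free bounds hold under the NSP, either for CoFEM or for a better solver and preconditioner.

### A. Contributions

Throughout, the dictionary has unit-norm columns and satisfies the $\ell_2$-robust NSP of order $d$, where $d$ is the number of active coefficients. Arithmetic is exact.

*Upper bounds:* The number of probes remains dimension-free, and $O(d^{1/3})$ CG steps reach any fixed error (Theorem 1).

*Counterexample:* For a non-uniformly subsampled Fourier dictionary, at a fixed point of exact EM, CoFEM needs $\Omega(d^{1/3})$ steps to reach a small constant error on its own probes (Theorem 2).

*Lower bound for all solvers:* Our main result is a trade-off among steps, products per step and stored bits (Theorem 3). It applies to every solver whose run-time access to $\Phi$ is through products with $\Phi^\top\Phi$. It concerns worst-case right-hand sides, and it also covers random probes when the error is at most $d^{-2}$.

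*Optimality:* The trade-off is sharp at both ends. It determines the optimal number of steps without stored information (Corollary 1). It also shows that constant $U$ and $K$ require $\Theta(d^2)$ bits (Corollary 2), which is the order of the number of entries in the active covariance matrix.

## II. Sparse Bayesian Learning

### A. Generative Model

SBL assumes $z\sim\mathcal N(0,\operatorname{diag}\{\alpha\}^{-1})$ and $y\mid z\sim\mathcal N(\Phi z,\beta^{-1}I)$. The posterior of $z$ is Gaussian with

$$\Sigma=(\beta\Phi^\top\Phi+\operatorname{diag}\{\alpha\})^{-1},\qquad \mu=\beta\Sigma\Phi^\top y .$$

Exact EM starts from $\alpha_j=1$ and repeats the update $\alpha_j\leftarrow1/(\mu_j^2+\Sigma_{jj})$.

### B. Covariance-Free Expectation-Maximization

A *probe* is a vector $p$ of independent uniform signs. CoFEM estimates $\Sigma_{jj}$ by averaging $p_j(\Sigma p)_j$ over $K$ probes [3]. By [1, Lemma 1], the standard deviation of this estimate is

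$$\nu_j=\Big(\frac1K\sum_{j'\ne j}\Sigma_{jj'}^2\Big)^{1/2}.\tag{1}$$

Each vector $\Sigma p$ is computed by CG, started at zero, with preconditioner $\operatorname{diag}\{\beta+\alpha_j\}$.

The analysis in [1] assumes *SBL convergence*: the iterates $\alpha^{(t)}$ tend to a limit $\hat\alpha$ that is finite and positive on an active set $S$ and infinite elsewhere. Put $d=|S|$ and $H=\Phi_S^\top\Phi_S$. The *limit system* is

$$Ax=b,\qquad A=\beta H+\operatorname{diag}\{\hat\alpha_S\}.\tag{2}$$

With $\|v\|_A^2=v^\top Av$, the *relative error* of $\hat x$ is $\|\hat x-A^{-1}b\|_A/\|A^{-1}b\|_A$. This is the error measure of [1], and preconditioning does not change it.

### C. Previous Work

The NSP is known to be weaker than RIP, even up to row operations [5]. Our concern is the computational cost of that difference.

The exponent $1/3$ is familiar for matrices of bounded trace. Spielman and Woo [7] derived it for CG from the outlier argument of Axelsson and Lindskog [6], and Theorem 1 reuses that argument. Liu et al. [8] obtained cube-root upper and lower bounds, up to logarithmic factors, for sequential gradient queries. Our upper bound for general $K$ uses Nyström preconditioning [9].

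Braverman et al. [10] introduced the argument that the unqueried part of a Wishart matrix is again Wishart; see also [11]. Their lower bound for linear systems loses polylogarithmic factors. Dereziński, Epperly and Meyer [12] proved the sharp order $\sqrt\kappa\log(1/\epsilon)$ for condition number $\kappa$, on instances whose dimension is a high power of the number of queries.

These lower bounds count individual products and allow no precomputed information. We need a bound on parallel steps, and it must hold in dimension proportional to the number of products, because every hard dimension uses up part of the trace of $H$. To handle preconditioners, it must also have an exponentially small tail. Lemma 2 provides all three properties. It extends the chi-square description of CG on Wishart matrices [13] to arbitrary adaptive block algorithms. Removing stored information by solving many instances at once is a standard device; see, e.g., [14].

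## III. Dictionaries and Solvers

### A. The Null Space Property

**Definition 1 (Robust NSP).** Let $0<\rho<1$ and $\tau>1$. A dictionary is *$(d,\rho,\tau)$-NSP* if its columns have unit norm and

$$\|v_T\|_2\le\frac{\rho}{\sqrt d}\|v_{T^c}\|_1+\tau\|\Phi v\|_2\tag{3}$$

for all $v\in\mathbb R^D$ and all index sets $T$ with $|T|\le d$.

The ideal constants are $\rho=0$ and $\tau=1$. Condition (3) implies the ordinary NSP, so our lower bounds cover that notion too. Taking $v$ supported on $S$ gives

$$H\succeq\tau^{-2}I,\qquad \operatorname{tr}H=d.\tag{4}$$

Recall that $(d,\delta)$-RIP means $(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$ for all $d$-sparse $v$. We use three known facts, for fixed small $\delta>0$.

- **(R1)** $(2d,\delta)$-RIP implies (3), with constants $\rho\to0$ and $\tau\to1$ as $\delta\to0$ [4, Theorem 6.13 and its proof].
- **(R2)** There are $(2d,\delta)$-RIP matrices with $D$ unit-norm columns and $O(d\log(eD/d))$ rows, such as scaled random sign matrices [4, Chapter 9].
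- **(R3)** Keep the rows of the unnormalized $d^2\times d^2$ Fourier matrix independently with equal probability, so that $d\log^5d$ are kept on average. Divide by $(d\log^5d)^{1/2}$. The result is $(2d,\delta)$-RIP with probability tending to one [16].

### B. The Solver Model

**Definition 2 (Solver).** Let $U,K\ge1$ and $s\ge0$ be integers. A *$(U,K,s)$-solver* knows $S,\hat\alpha,\beta,\rho,\tau$ and works in two stages.

1. It inspects $\Phi$ without restriction and stores $s$ bits.
2. It receives these bits and a vector $b\in\mathbb R^d$. In each of $U$ steps it chooses $K$ vectors and receives their products with $\Phi^\top\Phi$. It then outputs $\hat x$.

Both stages are arbitrary measurable maps. They may share random bits, and the second may use further random bits. Computation and working memory are unlimited.

The solver is *$\epsilon$-accurate* if, for every $(d,\rho,\tau)$-NSP dictionary and every $b$, its relative error in (2) is at most $\epsilon$ with probability at least $2/3$. It is *$\epsilon$-accurate on probes* if this holds for every such dictionary when $b$ is a random probe.

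The model includes CG, block CG, deflation and sketching. The stored bits may describe any preconditioner, whether diagonal, sparse, low-rank or learned. Separate run-time products with $\Phi$ and $\Phi^\top$ are not included. The linear solver in CoFEM needs only their composition.

### C. Complexity Comparisons

Table I summarizes the results for fixed $\rho,\tau$ and a fixed small error.

**Table I. Worst-case number of steps for the limit system.**

| Dictionary | Solver | Steps $U$ |
|---|---|---|
| RIP | CoFEM [1] | $O(1)$ |
| NSP | CoFEM | $\Theta(d^{1/3})$ |
| NSP | best with $s=0$ and $K\le d$ | $\Theta((d/K)^{1/3})$ |
| NSP | any with fixed $K$ and $s\le d^{2-a}$, $0<a\le2$ | $\Omega(d^{a/6})$ |
| NSP | CG with a suitable $O(d^2)$-bit preconditioner | $O(1)$ |

## IV. Theoretical Analysis

**Notation.** We write $\ell=\ln(1/\epsilon)$. Implied constants may depend on $\rho$ and $\tau$. The Wishart law $\mathcal W_n(a)$ is the law of $G^\top G$ for an $a\times n$ standard Gaussian matrix $G$.

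### A. Upper Bounds for $K$ and $U$

**Theorem 1.** *Assume SBL convergence with $|S|=d$, and let $\Phi$ be $(d,\rho,\tau)$-NSP. For $j\in S$,*

$$\lim_{t\to\infty}\nu_j^{(t)}\le\frac{\tau\sqrt{\tau^2-1}}{\beta\sqrt K}.$$

*For any right-hand sides, the relative error after $U\ge2$ of CoFEM's CG steps satisfies*

$$\limsup_{t\to\infty}\epsilon^{(t)}\le2\exp\Big(-\frac{U^{3/2}}{\tau\sqrt{3d}}\Big).$$

The first bound confirms the conjecture for $K$. The second gives $U=O((d\ell^2)^{1/3})$. The proof is in Appendix A.

### B. A Fourier Dictionary That Needs $d^{1/3}$ Steps

For $\Omega\subseteq\mathbb Z_D$, take the Fourier rows $(e^{-2\pi i\omega j/D})_j$ with $\omega\in\Omega$ and divide by $\sqrt{|\Omega|}$. Stacking real and imaginary parts gives a real dictionary $\Phi_\Omega$ with unit-norm columns.

**Lemma 1.** *If $\Pi$ is an orthogonal projector of rank $h\ge1$ and $p$ is a probe, then $\Pr(\|\Pi p\|_2^2<h/2)\le8/h$.*

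*Proof.* The variable $p^\top\Pi p$ has mean $h$ and variance $2\sum_{i\ne j}\Pi_{ij}^2\le2h$. Apply Chebyshev's inequality. ∎

**Theorem 2.** *Fix $0<\rho<1$ and $\tau>1$. There is $c>0$ such that the following holds for all large $d$ and $D=d^2$. Let $S$ consist of the multiples of $d$ in $\mathbb Z_D$, and let $\hat\alpha$ take a common value in $(0,\beta]$ on $S$. There is a set $\Omega$ of $O(d\log^5d)$ frequencies such that:*

1. *$\Phi_\Omega$ is $(d,\rho,\tau)$-NSP.*
2. *With probability $1-o(1)$ over a probe $b$, CoFEM's CG on (2) has relative error at least $c$ after every $U\le cd^{1/3}$ steps.*

The set $\Omega$ is a uniformly random set plus a small fraction of extra frequencies. Thus additional measurements can destroy the dimension-free rate. The proof is in Appendix B.

In this example $H$ is circulant, so $\Sigma_{jj}$ is constant on $S$ and smaller than $1/\hat\alpha_j$. If $y$ is a multiple of $\Phi_\Omega\mathbf 1_S$, then $\mu$ is also constant on $S$. A suitable multiple therefore makes $\hat\alpha$ a fixed point of exact EM. We do not claim that EM reaches this point from its usual start. It does reach the limits used next.

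### C. A Lower Bound for All Solvers

We first show that every Gram matrix with unit diagonal that satisfies (4) occurs at a limit of exact EM.

**Proposition 1.** *Let $D\ge3d$ and $S=\{1,\dots,d\}$. There is a matrix $\Phi_1$ with $D-d$ columns and $O(d\log(eD/d))$ rows such that the following holds. If $H\succeq\tau^{-2}I$ is a $d\times d$ matrix with unit diagonal, then*

$$\Phi=\begin{bmatrix}H^{1/2}&0\\0&\Phi_1\end{bmatrix}$$

*is $(d,\rho,\tau)$-NSP. For every $\beta>0$, there is a $z$ supported in $S$ such that exact EM on $y=\Phi z$ keeps $\alpha_j=1$ on $S$ and sends $\alpha_j\to\infty$ elsewhere.*

*Proof.* By (R1) and (R2), we may take $\Phi_1$ to be $(d,\rho,\tau)$-NSP. For $|T|\le d$,

$$\|v_{T\cap S}\|_2\le\tau\|H^{1/2}v_S\|_2,\qquad \|v_{T\setminus S}\|_2\le\tau\|\Phi_1v_{S^c}\|_2+\frac{\rho}{\sqrt d}\|v_{T^c}\|_1 .$$

The triangle inequality in $\mathbb R^2$ now gives (3).

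EM treats the two blocks separately. At $\alpha_S=\mathbf 1$, the first block has covariance $\Sigma=(\beta H+I)^{-1}\prec I$. The map $z_S\mapsto\mu_S=\beta\Sigma Hz_S$ is invertible, so we can arrange $\mu_j^2=1-\Sigma_{jj}$ for all $j\in S$. Then $\alpha_S$ never changes.

On the second block $\mu=0$. Write $\gamma_j=1/\alpha_j\le1$ and let $\phi_j$ be the corresponding column of $\Phi_1$. The Woodbury identity gives the update

$$\gamma_j\leftarrow\gamma_j-\gamma_j^2\,\phi_j^\top(\beta^{-1}I+\Phi_1\operatorname{diag}\{\gamma\}\Phi_1^\top)^{-1}\phi_j\le\gamma_j-\frac{\gamma_j^2}{\beta^{-1}+D}.$$

Hence $\gamma_j$ decreases to zero. ∎

We verify convergence for exact EM because random probes perturb $\alpha$ at every iteration. CoFEM itself meets the same block $\beta H+I$ in its first iteration.

The next lemma limits how quickly an algorithm can solve $k$ Wishart systems at once.

**Lemma 2.** *Let the integers $k,m,n,q,U$ satisfy $1\le k\le m\le n/100$, $q\ge k$ and $(U+1)(q+k)\le n/10$. Let $W\sim\mathcal W_n(n+m)$, and fix $B=[u_1,\dots,u_k]\in\mathbb R^{n\times k}$ of rank $k$. Suppose a deterministic algorithm makes $U$ adaptive steps of $q$ products with $W$ and outputs $x_1,\dots,x_k$. Then*

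$$\mathbb E\left[\left(\frac{\det(B^\top B)}{\prod_{i=1}^k\|x_i-W^{-1}u_i\|_W^2}\right)^{m}\right]\le\left(4m\,e^{7(U+1)m/n}\right)^{mk}.$$

The batch size $q$ does not appear in the bound. Within the stated budget, more products per step do not improve the rate $O(m/n)$. The proof is in Appendix C.

**Theorem 3.** *Fix $0<\rho<1$ and $\tau>1$. There is $c>0$ with the following property. Let $D\ge3d$, $S=\{1,\dots,d\}$, $\hat\alpha_S=\mathbf 1$ and $\beta\ge1$. Suppose that*

$$6\le\ell\le U\qquad\text{and}\qquad U^3K\le c\,d\,\ell^2 .$$

*Then every $\epsilon$-accurate $(U,K,s)$-solver has*

$$s\ge c\,\frac{d^2\ell^6}{U^6K}.$$

*If $\epsilon\le d^{-2}$, the same holds for solvers that are only $\epsilon$-accurate on probes. In both cases, accuracy is needed only on the dictionaries of Proposition 1.*

A solver with $U<\ell$ is covered by letting it idle for extra steps. The proof is in Appendix D.

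### D. Optimal Steps and Optimal Memory

**Corollary 1.** *Take $D,S,\hat\alpha,\beta$ as in Theorem 3, with $K\le d$ and $\ell\ge6$. The least $U$ for which an $\epsilon$-accurate $(U,K,0)$-solver exists is*

$$\Theta\Big(\min\Big\{\frac dK,\ \Big(\frac{d\,\ell^2}{K}\Big)^{1/3}\Big\}\Big).$$

*The upper bound holds for every $\hat\alpha$ and $\beta$.*

*Proof.* For the lower bound, put $\ell'=\min\{\ell,cd/(8K)\}$. If $\ell'<6$, then $d/K=O(1)$ and there is nothing to prove. Otherwise $U'=\lfloor(cd\ell'^2/K)^{1/3}\rfloor\ge\ell'$. Theorem 3 at error $e^{-\ell'}$ rules out $U'$ steps with $s=0$.

For the upper bound, $\lceil d/K\rceil$ steps reveal all of $H$. Let $k=\lceil(K^2d\ell^2)^{1/3}\rceil$. If $2k>d$, this already proves the claim.

Otherwise, compute $HG$ for a $d\times2k$ Gaussian matrix $G$, using $\lceil2k/K\rceil$ steps. Let $\Pi$ project onto the range of $H^{1/2}G$, and put

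$$\hat H=HG(G^\top HG)^{-1}G^\top H=H^{1/2}\Pi H^{1/2}\preceq H .$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H^{1/2}$. By [15, Theorem 10.6] and (4),

$$\mathbb E\|(I-\Pi)H^{1/2}\|_2\le(1+\sqrt2)\,\sigma_{k+1}+e\sqrt{2/k}\,\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}\le7\sqrt{d/k}.$$

So $\|H-\hat H\|_2\le441d/k$ with probability at least $2/3$. In that event, $M=\beta\hat H+\beta\tau^{-2}I+\operatorname{diag}\{\hat\alpha_S\}$ satisfies

$$M/2\preceq A\preceq(441\tau^2d/k)\,M .$$

CG with preconditioner $M$ then needs $O(\ell\sqrt{d/k})$ steps. Both phases take $O((d\ell^2/K)^{1/3})$ steps. ∎

For $K=1$ and $6\le\ell\le d$, this matches Theorem 1. CoFEM's CG is therefore optimal up to a constant among sequential solvers that store nothing in advance.

**Corollary 2.** *Take $D,S,\hat\alpha,\beta$ as in Theorem 3. For fixed $U$, $K$ and $\epsilon\le e^{-6}$, every $\epsilon$-accurate solver stores $\Omega(d^2)$ bits as $d\to\infty$. Conversely, $O(d^2)$ bits allow $K=1$ and $U=O(\ell)$.*

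*Proof.* The first claim is Theorem 3. For the second, round the entries of $H^{1/2}$ independently and without bias to adjacent multiples of $h=c'/(\tau\sqrt d)$. A $d\times d$ matrix of independent centered entries bounded by $h$ has expected spectral norm $O(h\sqrt d)$. For small $c'$, some rounding $R$ therefore satisfies $\|R-H^{1/2}\|_2\le1/(2\tau)$.

By (4), $H/4\preceq R^\top R\preceq9H/4$. Preconditioning with $\beta R^\top R+\operatorname{diag}\{\hat\alpha_S\}$ thus gives condition number at most $9$. Since $\|H^{1/2}\|_F=\sqrt d$, the integers $|R_{ij}|/h$ sum to at most $d^{3/2}/h+d^2=O(d^2)$. Storing them in unary, with signs, takes $O(d^2)$ bits. ∎

## V. Conclusion

Under the robust null space property, the probe bound of [1] has a dimension-free analogue, while the number of CG steps grows as the cube root of the sparsity in the worst case. Among solvers that use products with the Gram matrix and handle every right-hand side, keeping both $U$ and $K$ constant requires quadratic storage. We do not know whether the exponent $6$ in Theorem 3 is optimal between the two ends of the trade-off. We also leave open whether separate products with $\Phi$ and $\Phi^\top$ can help.

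## Appendix A: Proof of Theorem 1

Let $M=\operatorname{diag}\{\beta+\hat\alpha_j\}_{j\in S}$ and $C=M^{-1/2}AM^{-1/2}$. Then $C$ has unit diagonal, and $C\succeq\tau^{-2}I$ by (4). By [1, Appendices A and B], the covariance matrix tends to $A^{-1}\oplus0$ and the preconditioned matrix tends to $C\oplus I$.

Put $E=C^{-1}$. Then $E\preceq\tau^2I$ and $E_{jj}\ge1/C_{jj}=1$, so

$$\sum_{j'\ne j}E_{jj'}^2=(E^2)_{jj}-E_{jj}^2\le E_{jj}(\tau^2-E_{jj})\le\tau^2(\tau^2-1).$$

Since $|(A^{-1})_{jj'}|\le|E_{jj'}|/\beta$, the first claim follows from (1).

For the second claim, let $q$ be any polynomial of degree at most $U$ with $q(0)=1$. By the optimality of CG and continuity of eigenvalues, $\limsup\epsilon^{(t)}$ is at most the maximum of $|q|$ on the spectrum of $C\oplus I$. If $U>d$, this maximum can be made zero.

Otherwise, put $k=\lfloor U/2\rfloor$. Since $\operatorname{tr}C=d$, at most $k$ eigenvalues $\lambda$ exceed $d/k$. The others lie in $[\tau^{-2},d/k]$. Let $q$ be the product of the factors $1-x/\lambda$ over the large eigenvalues and the degree-$(U-k)$ Chebyshev polynomial for this interval, normalized to equal one at zero. It vanishes at the large eigenvalues. On the interval the linear factors lie in $[0,1]$, so

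$$|q|\le2\exp\big(-2(U-k)\sqrt{k/(\tau^2d)}\big).$$

The claim follows from $U-k\ge U/2$ and $k\ge U/3$. ∎

## Appendix B: Proof of Theorem 2

*1) The dictionary.* Fix small $\delta,\eta>0$ and put $J=\lfloor(\eta d)^{1/3}\rfloor$. Define an even function $g$ on $\mathbb Z_d$ by assigning values to distinct pairs $\{\xi,-\xi\}$ with $0<\xi<d/2$:

- $g=2$ on $\lceil\eta d\rceil$ pairs;
- $g=3+j^2$ on $\lceil\eta d/(1+j)^4\rceil$ pairs, for each $0\le j\le J$;
- $g=1$ everywhere else.

The mean of $g$ is $\bar g=1+O(\eta)$. For small $\eta$, we have $\bar g\le2$, and $g=1$ on at least half of $\mathbb Z_d$.

Let $n_0=\log^5d$ and $n_1=\lceil(1+\delta)n_0\rceil$. By (R3) and a Chernoff bound, there is a frequency set whose scaled Fourier matrix $\Phi_0$ is $(2d,\delta)$-RIP and which has at most $n_1$ elements in each residue class modulo $d$. Add frequencies until class $\xi$ has exactly $n_1g(\xi)$ elements. This is possible because each class has size $d$, while $n_1\max g=o(d)$. Call the result $\Omega$. Then

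$$\|\Phi_\Omega v\|_2^2\ge\frac{n_0}{n_1\bar g}\|\Phi_0v\|_2^2 .$$

By (R1), $\Phi_\Omega$ is $(d,\rho,\tau)$-NSP once $\delta$ and $\eta$ are small enough.

*2) The spectrum.* The entry of $H$ indexed by $da,da'\in S$ is

$$\frac1{d\bar g}\sum_{\xi\in\mathbb Z_d}g(\xi)\cos\frac{2\pi\xi(a-a')}{d}.$$

So $H$ is circulant with eigenvalues $g(\xi)/\bar g$. The preconditioner is a multiple of the identity. Put $\sigma=\hat\alpha_j\bar g/\beta\in(0,2]$. The distinct eigenvalues of $(\bar g/\beta)A$ are

$$x_{-2}=1+\sigma,\qquad x_{-1}=2+\sigma,\qquad x_j=3+\sigma+j^2\quad(0\le j\le J).$$

*3) The probe.* Let $w_j$ be the squared norm of the projection of $b$ onto the eigenspace of $x_j$. We claim that, with probability $1-o(1)$,

$$w_{-2},w_{-1}\ge\eta d,\qquad w_j\ge\eta d(1+j)^{-8}\quad(0\le j\le J).\tag{5}$$

For $j\le d^{0.18}$, Lemma 1 bounds the total failure probability by $O(d^{-0.1})$.

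For larger $j$, the eigenspace contains a unit cosine vector $v$ with $\|v\|_\infty\le\sqrt{2/d}$. The Berry–Esseen theorem gives $\Pr(|v^\top b|\le t)\le t+O(d^{-1/2})$. Take $t=\sqrt d\,(1+j)^{-4}$ and sum over $d^{0.18}<j\le J$. The total is $O(d^{-0.04})$, which proves (5).

*4) Interpolation.* Let $L_j=\prod_{i\ne j}x_i/(x_i-x_j)$ be the Lagrange coefficients for evaluation at zero. Then $|L_{-2}|,|L_{-1}|=O(1)$, because $\prod_{i\ge0}(5+i^2)/(1+i^2)$ converges. For $j\ge1$,

$$\prod_{0\le i\le J,\ i\ne j}|i^2-j^2|=\frac{(J-j)!\,(J+j)!}{2}\ge\frac{(J!)^2}{2},$$

and for $j=0$ this product is $(J!)^2$. Also $\prod_{i=0}^Jx_i=O((J!)^2)$. Hence, for $j\ge0$,

$$|L_j|=O\Big(\frac1{(2+j^2)(1+j^2)\,x_j}\Big)=O((1+j)^{-6}).$$

Together with (5), this gives $\sum_jL_j^2x_j/w_j=O(1/(\eta d))$.

After $U\le J$ steps, the CG residual is $q((\bar g/\beta)A)b$ for a polynomial $q$ of degree at most $U$ with $q(0)=1$. Interpolation and Cauchy–Schwarz give

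$$1=\Big(\sum_jL_jq(x_j)\Big)^2\le\Big(\sum_j\frac{L_j^2x_j}{w_j}\Big)\Big(\sum_j\frac{w_jq(x_j)^2}{x_j}\Big).$$

The squared relative error is the last factor divided by $\sum_jw_j/x_j\le d$. It is therefore $\Omega(\eta)$. ∎

## Appendix C: Proof of Lemma 2

We use three facts about $W\sim\mathcal W_n(a)$ with $a\ge n$ [17, Section 3.2].

- **(W1)** Split the coordinates into blocks of sizes $f$ and $n-f$. Then $W_{11}\sim\mathcal W_f(a)$. Given $W_{11}$, the rows of $W_{21}W_{11}^{-1}$ are independent $\mathcal N(0,W_{11}^{-1})$. The Schur complement $W_{22}-W_{21}W_{11}^{-1}W_{12}$ has law $\mathcal W_{n-f}(a-f)$ and is independent of $(W_{11},W_{21})$.
- **(W2)** For fixed $R\in\mathbb R^{n\times k}$ of rank $k$, the ratio $\det(R^\top R)/\det(R^\top W^{-1}R)$ is distributed as the determinant of a $\mathcal W_k(a-n+k)$ matrix.
- **(W3)** The determinant of a $\mathcal W_k(a)$ matrix is distributed as a product of independent variables $\chi^2_a,\dots,\chi^2_{a-k+1}$.

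*1) Enlarging the queries.* Add a step $U+1$ that queries $x_1,\dots,x_k$. Put $f=q+k$ and $n_t=n-tf$. We build nested subspaces $V_t$ of dimension $tf$, with $V_0=\{0\}$, such that $V_t$ contains all queries of the first $t$ steps. Let $\mathcal F_t$ record these subspaces up to time $t$ and the action of $W$ on them.

Identify $V_t$ with an orthonormal basis, and define

$$\Gamma_t=V_t(V_t^\top WV_t)^{-1}V_t^\top,\qquad R_t=B-W\Gamma_tB,\qquad W_t=W-W\Gamma_tW .$$

The matrices $R_t$ and $W\Gamma_tW$ are $\mathcal F_t$-measurable, and the columns of $R_t$ lie in $V_t^\perp$. The matrix $W_t$ vanishes on $V_t$. On $V_t^\perp$ it is the Schur complement of $W$.

Choose an $\mathcal F_t$-measurable subspace $F\subseteq V_t^\perp$ of dimension $f$ that contains the columns of $R_t$ and the projections of the next queries. Set $V_{t+1}=V_t\oplus F$.

Given $\mathcal F_t$, revealing $W$ on $F$ is the same as revealing $W_t$ on $F$. By (W1), rotation invariance and induction, $W_t$ has conditional law $\mathcal W_{n_t}(n_t+m)$ on $V_t^\perp$.

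*2) One step.* Write $W_t$ in blocks for $F\oplus V_{t+1}^\perp$, and let $T$ hold the coordinates of $R_t$ in $F$. Block elimination gives

$$R_{t+1}=-(W_t)_{21}(W_t)_{11}^{-1}T .$$

By (W1), given $\mathcal F_t$ and $(W_t)_{11}$, this matrix has $n_{t+1}$ independent centered Gaussian rows with covariance $T^\top(W_t)_{11}^{-1}T$. In particular, it has rank $k$ almost surely. By (W2), given $\mathcal F_t$,

$$\frac{\det(R_t^\top R_t)}{\det(R_{t+1}^\top R_{t+1})}\ \overset{\text{law}}{=}\ \frac{\det Y}{\det Z},\tag{6}$$

where $Y\sim\mathcal W_k(n_{t+1}+m+k)$ and $Z\sim\mathcal W_k(n_{t+1})$ are independent.

By (W3), the right side is a product of $k$ independent ratios $\chi^2_{a+m+k}/\chi^2_a$, each with $a\ge0.89n$. The $m$-th moment of one such ratio is

$$\prod_{j=1}^m\frac{a+m+k+2j-2}{a-2j}\le\Big(1+\frac{6m}{a-2m}\Big)^m\le e^{7m^2/n}.$$

The left side of (6) is $\mathcal F_{t+1}$-measurable, so these conditional bounds multiply over the steps. With $R=R_{U+1}$,

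$$\mathbb E\left[\left(\frac{\det(B^\top B)}{\det(R^\top R)}\right)^m\right]\le e^{7(U+1)m^2k/n}.\tag{7}$$

*3) From residuals to errors.* Let $E=R^\top W^{-1}R$. Since the columns of $R$ lie in $V_{U+1}^\perp$, we also have $E=R^\top W_{U+1}^{-1}R$, with the inverse taken on that subspace. By (W2) and (W3),

$$\mathbb E\left[\left(\frac{\det(R^\top R)}{\det E}\right)^m\,\middle|\,\mathcal F_{U+1}\right]=\prod_{i=1}^k\prod_{j=0}^{m-1}(m+i+2j)\le(4m)^{mk}.\tag{8}$$

The entry $E_{ii}$ is the least value of $\|x-W^{-1}u_i\|_W^2$ over $x\in V_{U+1}$, and $x_i$ lies in that space. Hadamard's inequality gives $\det E\le\prod_i\|x_i-W^{-1}u_i\|_W^2$. Combining this with (7) and (8) proves the lemma. ∎

## Appendix D: Proof of Theorem 3

*1) Parameters.* Put $\zeta=1-\tau^{-2}$ and

$$r=\Big\lceil\frac{6\cdot10^9\,U^2}{\zeta\ell^2}\Big\rceil,\quad n=\Big\lfloor\frac d{2r}\Big\rfloor,\quad m=\Big\lfloor\frac{n\ell}{100U}\Big\rfloor,\quad k=\Big\lfloor\frac n{100UK}\Big\rfloor .$$

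For small $c$, the hypotheses give $n\ge100UK\ge600$ and $n=\Omega(d\ell^2/U^2)$. It follows that

$$1\le k\le m\le\frac n{100},\qquad m\ge6,\qquad m\ge\frac{n\ell}{200U},\qquad k\ge\frac n{200UK}.$$

Let $W=G^\top G\sim\mathcal W_n(n+m)$. The Gaussian estimates in [15, Propositions 10.1 and 10.2] give

$$\mathbb E\|G\|_2\le2\sqrt{n+m},\qquad \mathbb E\|G^\dagger\|_2\le\frac{e\sqrt{n+m}}m,\qquad \mathbb E\operatorname{tr}W^{-1}=\frac n{m-1}.\tag{9}$$

Put $w_0=m^2/(500n)$, and call $W$ *regular* if $w_0I\preceq W\preceq300nI$. By Markov's inequality, $W$ is regular with probability at least $3/4$. Our choice of $r$ ensures $300n/w_0\le r\zeta$.

*2) The dictionary.* Form $n$ disjoint groups of $2r$ coordinates in $S$. Define $P,Q\in\mathbb R^{d\times n}$, each with column $i$ supported on group $i$. In $P$ the entries on the group all equal $1/\sqrt{2r}$. In $Q$, half equal $1/\sqrt{2r}$ and half equal $-1/\sqrt{2r}$. The columns of $[P,Q]$ are orthonormal.

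Let $I_0$ project onto the ungrouped coordinates, and put

$$Z=(\tau^{-2}+\beta^{-1})(W/w_0-I),$$

$$H=\tau^{-2}I+PZP^\top+Q(2r\zeta I-Z)Q^\top+\zeta I_0 .$$

The contributions of $Z$ to the diagonal cancel, so $H$ has unit diagonal. If $W$ is regular, then $0\preceq Z\preceq2r\zeta I$. Hence $H\succeq\tau^{-2}I$, and Proposition 1 supplies an NSP dictionary.

One product with $\Phi^\top\Phi$ can be simulated by two parallel products with $W$. The simulation is defined even when $W$ is not regular. Moreover, $A=\beta H+I$ satisfies

$$AP=c_0PW,\qquad c_0=(\beta\tau^{-2}+1)/w_0.\tag{10}$$

*3) One run.* Draw a probe $p\in\mathbb R^d$ and put $u=P^\top p$. Run the solver on $b=PP^\top p$, or on $b=p$ if it is only accurate on probes. From its output, form $x=c_0P^\top\hat x$. Call the run *good* if $W$ is regular and

$$\|x-W^{-1}u\|_W^2\le\frac{\epsilon n}{16m}.\tag{11}$$

With probability at least $\frac34\cdot\frac23=\frac12$, the matrix $W$ is regular and the relative error is at most $\epsilon$. In that event, (10) gives

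$$\|x-W^{-1}u\|_W^2\le c_0\|\hat x-A^{-1}b\|_A^2\le\epsilon^2c_0\,b^\top A^{-1}b .$$

- For $b=PP^\top p$, the right side is $\epsilon^2u^\top W^{-1}u$. By (9), it exceeds $15\epsilon^2n/m$ with probability at most $1/12$. Outside that event (11) holds, because $\epsilon\le e^{-6}<1/240$.
- For $b=p$, the right side is at most $\epsilon^2d/w_0\le100\epsilon^2dn/m$. Then (11) holds, because $\epsilon\le d^{-2}$ and $d\ge1600$.

In either case, a run is good with probability at least $1/3$. Call a choice of $W$ and the shared random bits *favorable* if the conditional probability of a good run is at least $1/6$. Favorable choices have probability at least $1/6$.

*4) Many runs.* Make $k$ runs in parallel. Use the same stored bits and shared random bits, with independent probes and independent second-stage random bits. Let $B=[u_1,\dots,u_k]$.

The squared distance from $u_i$ to the span of its predecessors has the form $\|\Pi p_i\|_2^2$, for a projector $\Pi$ of rank at least $n/2$. By Lemma 1, it is below $n/4$ with conditional probability at most $16/n<1/24$.

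Given a favorable choice and the earlier runs, run $i$ is therefore good and has squared distance at least $n/4$ with probability at least $1/8$. The product of these squared distances is $\det(B^\top B)$. So, with probability at least $8^{-k}/6$,

$$\frac{\det(B^\top B)}{\prod_i\|x_i-W^{-1}u_i\|_W^2}\ge\Big(\frac{4m}\epsilon\Big)^k.\tag{12}$$

*5) Removing the stored bits.* Replace the stored bits by a uniformly random guess. Then (12) holds with probability at least $2^{-s}8^{-k}/6$.

The resulting algorithm sees $W$ only through $U$ steps of $q=2kK$ products, and

$$(U+1)(q+k)\le6UKk\le n/10 .$$

The guess, the probes and all random bits are independent of $W$, so we may condition on them. If $B$ is rank-deficient, (12) fails. Otherwise, Lemma 2 and Markov's inequality bound the probability of (12) by

$$\big(\epsilon\,e^{7(U+1)m/n}\big)^{mk}\le e^{-mk\ell/2}.$$

Comparing the two bounds gives $s\ln2\ge mk\ell/2-4k$. Since $m,\ell\ge6$, we conclude that

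$$s\ge\frac{mk\ell}4\ge\frac{n^2\ell^2}{160000\,U^2K}=\Omega\Big(\frac{d^2\ell^6}{U^6K}\Big).\qquad∎$$
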